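# A Short Convergence Proof for an MCMC Lattice Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** George and Kashyap sample from a lattice distribution by running an Independent Metropolis-Hastings chain on $\mathbb R^d$ and rounding its state. They prove that the chain is uniformly ergodic when the potential has a Lipschitz gradient, and they bound the error caused by inexact proposals. We give a short, self-contained proof of both results. After conditioning on one real number per iteration, each iteration simply resamples from the stationary distribution inside a fixed set. Stationarity and the convergence rate follow together, without detailed balance, a minorization theorem, or a coupling. For exact proposals we obtain the original rate. For inexact proposals we obtain a smaller error term under fewer hypotheses.

## I. Introduction

Samples from distributions on lattices are needed in cryptography [2] and in secure communication [3]. Most samplers, including the Markov chain Monte Carlo (MCMC) method of [4], are designed for lattice Gaussians. George and Kashyap [1] proposed an algorithm for the larger class of distributions obtained by restricting a density $\pi\propto e^{-\varphi}$ to a lattice. It draws proposals from $\pi$ using a subroutine **ALG**, corrects them by a Metropolis-Hastings step, and rounds. Their main result [1, Proposition 1] is that this chain is uniformly ergodic, at an explicit rate, if $\nabla\varphi$ is Lipschitz. A second result [1, Proposition 2] allows **ALG** to be inexact.

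The proof in [1] bounds the ratio $w$ of the target density to the proposal density and then invokes a theorem of Mengersen and Tweedie [5]. The usual proof of that theorem has three steps: obtain stationarity from detailed balance, prove a minorization inequality, and split the kernel in order to couple two chains or to iterate. Recent treatments also proceed through stationarity and minorization [6], [7]. One can avoid the splitting by driving two chains with common random numbers [8], [9], [10], but stationarity must then still be proved separately.

We replace these steps by one change of variables. If $\mathbf Y$ is the proposal and $U$ is the uniform variable in the acceptance test, put $R=w(\mathbf Y)/U$. The proposal is accepted exactly when the current state lies in $\{w\le R\}$. Given $R$, the proposal is a sample from the target conditioned on *that same set*. Such a step preserves the target, and when the set is the whole space it produces an exact sample.

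Several ingredients come from earlier work. The bound on $w$ and its derivation are those of [1], and we reprove it in two lines. The event on which our set is the whole space is the rejection-sampling event used in [8], [9], [10]. Auxiliary levels are familiar from slice sampling and from Higdon's interpretation of the Metropolis algorithm [11]. There the level is attached to the current state, whereas ours is attached to the proposal, which makes the levels independent. The ratio of a weight to a uniform variable is the "priority" of [12]; see also [13] on approximate rejection sampling. The closest result is the exact transition formula of Smith and Tierney [14], in which our description of the chain is implicit (see Appendix A). We do not use that formula, and we know of no earlier convergence proof by this conditioning.

### A. Organization of the Paper

Section II fixes the setting. Section III describes the algorithm and contains the complete proofs: Proposition 1 gives uniform ergodicity, and Proposition 2 treats an inexact **ALG**. Section IV compares the argument with earlier ones. The appendices contain two by-products that the proofs do not need.

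## II. Preliminaries

### A. Notations

We write $\bar{\mathbf x}$ for the coordinate-wise rounding of $\mathbf x\in\mathbb R^d$, with ties broken by a fixed rule. Thus $\|\mathbf x-\bar{\mathbf x}\|^2\le d/4$. A density and its probability measure share one symbol. All sets and functions are Borel, and $\nu(A\mid S)=\nu(A\cap S)/\nu(S)$.

### B. Lattice Distributions

A choice of basis identifies any full-rank lattice with $\mathbb Z^d$. We therefore fix a differentiable potential $\varphi:\mathbb R^d\to\mathbb R$ and set

$$
P_{\mathbb Z^d}(\mathbf z)=\frac{e^{-\varphi(\mathbf z)}}{Z}\quad(\mathbf z\in\mathbb Z^d),\qquad
\pi(\mathbf x)=\frac{e^{-\varphi(\mathbf x)}}{K}\quad(\mathbf x\in\mathbb R^d),
$$

where $Z$ and $K$ are finite normalizing constants. We call $\varphi$ *$L$-smooth* if $\nabla\varphi$ is $L$-Lipschitz.

### C. Distance between probability distributions

The total variation distance is $\|\mu-\mu'\|_{TV}=\sup_A|\mu(A)-\mu'(A)|$. If $g$ takes values in an interval $[a,a+\ell]$, then

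$$
\Big|\int g\,d\mu-\int g\,d\mu'\Big|
=\Big|\int_a^{a+\ell}\big(\mu(g>v)-\mu'(g>v)\big)\,dv\Big|
\le \ell\,\|\mu-\mu'\|_{TV}. \tag{1}
$$

### D. Convergence to stationarity

A chain with kernel $\bar P$ and stationary distribution $\nu$ is *uniformly ergodic* if $\sup_{\mathbf x}\|\bar P^k(\mathbf x,\cdot)-\nu\|_{TV}$ decays geometrically in $k$.

## III. Independent Metropolis-Hastings with Rounding

Put $s(\mathbf x)=(\mathbf x-\bar{\mathbf x})^T\nabla\varphi(\bar{\mathbf x})$. The target density of [1] is

$$
\bar\pi(\mathbf x)=\frac{e^{-\varphi(\bar{\mathbf x})}}{Z}\cdot\frac{2}{1+e^{2s(\mathbf x)}},
\qquad\text{where}\qquad
\frac{2}{1+e^{2s}}=1-\tanh s=\frac{e^{-s}}{\cosh s}. \tag{2}
$$

Since $\tanh$ is odd, the unit cube centered at $\mathbf z\in\mathbb Z^d$ has $\bar\pi$-mass $e^{-\varphi(\mathbf z)}/Z$. Hence $\bar\pi$ is a probability density, and rounding maps it to $P_{\mathbb Z^d}$.

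Let $w=\bar\pi/\pi>0$. Let $q$ be the distribution that **ALG** actually produces, so that $q=\pi$ when **ALG** is ideal.

> **Algorithm 1** (George and Kashyap [1]). Start at $\mathbf X_0=\mathbf x$. For $t=1,\dots,k$:
>
> 1. Draw $\mathbf Y_t\sim q$ and $U_t$ uniform on $(0,1]$, independently of each other and of the past.
> 2. If $U_t\le w(\mathbf Y_t)/w(\mathbf X_{t-1})$, set $\mathbf X_t=\mathbf Y_t$. Otherwise set $\mathbf X_t=\mathbf X_{t-1}$.
>
> Output the rounded state $\bar{\mathbf X}_k$.

We denote the kernel of $(\mathbf X_t)$ by $\bar P$. Rounding cannot increase total variation distance, so a bound on $\|\bar P^k(\mathbf x,\cdot)-\bar\pi\|_{TV}$ also bounds the distance of the output from $P_{\mathbb Z^d}$.

### A. Convergence analysis of Algorithm 1

It takes no extra work to allow an arbitrary probability measure $q$. Define

$$
\delta=\frac ZK\,e^{-dL/8},\qquad C=\int w\,dq,\qquad \nu(d\mathbf y)=\frac{w(\mathbf y)\,q(d\mathbf y)}{C}.
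$$

When **ALG** is ideal, $C=1$ and $\nu=\bar\pi$.

**Proposition 1.** *Let $\varphi$ be $L$-smooth. Then $\pi/\bar\pi\ge\delta$ everywhere, $\nu$ is stationary for $\bar P$, and for all $\mathbf x\in\mathbb R^d$ and $k\ge1$,*

$$
\|\bar P^k(\mathbf x,\cdot)-\nu\|_{TV}\le(1-C\delta)^k. \tag{3}
$$

*In particular, with an ideal* **ALG** *the chain is uniformly ergodic, and*

$$
\|\bar P^k(\mathbf x,\cdot)-\bar\pi\|_{TV}\le\Big(1-\frac ZK\,e^{-dL/8}\Big)^k .
$$

*Proof:* With $\mathbf u=\mathbf x-\bar{\mathbf x}$, we have

$$
\log\frac{Zw(\mathbf x)}{K}
\overset{(a)}{\le}\varphi(\mathbf x)-\varphi(\bar{\mathbf x})-s(\mathbf x)
=\int_0^1\mathbf u^T\big(\nabla\varphi(\bar{\mathbf x}+\theta\mathbf u)-\nabla\varphi(\bar{\mathbf x})\big)\,d\theta
\overset{(b)}{\le}\frac{L\|\mathbf u\|^2}{2}\le\frac{dL}{8},
$$

where $(a)$ uses (2) and $\cosh\ge1$, and $(b)$ uses $L$-smoothness. Thus $0<w\le1/\delta$, and $\nu$ is well defined.

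Put $R_t=w(\mathbf Y_t)/U_t$ and $S_r=\{w\le r\}$. Iteration $t$ accepts exactly when $\mathbf X_{t-1}\in S_{R_t}$. Given $\mathbf Y_t=\mathbf y$, the variable $R_t$ has density $w(\mathbf y)/r^2$ on $r\ge w(\mathbf y)$. Multiplying by $q(d\mathbf y)$ gives

$$
\mathbb P(\mathbf Y_t\in d\mathbf y,\ R_t\in dr)=C\,\mathbf 1_{S_r}(\mathbf y)\,\nu(d\mathbf y)\,\frac{dr}{r^2}. \tag{4}
$$

So $\nu(S_{R_t})>0$ almost surely, and given $R_t=r$ the proposal has law $\nu(\cdot\mid S_r)$. Also $S_r=\mathbb R^d$ for $r\ge1/\delta$, so (4) gives $\mathbb P(R_t\ge1/\delta)=C\delta$.

Now condition on $R_1,\dots,R_k$. The proposals remain independent, because the pairs $(\mathbf Y_t,R_t)$ are independent. Iteration $t$ therefore replaces a state in $S=S_{R_t}$ by a fresh sample from $\nu(\cdot\mid S)$, and leaves any other state alone. This preserves $\nu$, since

$$
\nu(A\setminus S)+\nu(S)\,\nu(A\mid S)=\nu(A). \tag{5}
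$$

Averaging (5) over $R_t$ shows that $\nu$ is stationary. Moreover, if some $R_t\ge1/\delta$, then $S_{R_t}=\mathbb R^d$, so $\mathbf X_t$ has conditional law $\nu$. By (5), so does $\mathbf X_k$. Hence, for every $A$,

$$
|\bar P^k(\mathbf x,A)-\nu(A)|\le\mathbb P\big(R_1,\dots,R_k<1/\delta\big)=(1-C\delta)^k. \qquad\blacksquare
$$

**Corollary 1.** *For a Gaussian on the lattice $\mathbf B\mathbb Z^d$, Algorithm 1 with an ideal* **ALG** *is uniformly ergodic.*

Indeed, $\varphi(\mathbf x)=\|\mathbf B\mathbf x-\mathbf c\|^2/(2\sigma^2)$ is $L$-smooth with $L=\|\mathbf B\|_{\mathrm{op}}^2/\sigma^2$.

### B. Effect of non-ideality of ALG

Since (3) holds for every $q$, it only remains to compare $\nu$ with $\bar\pi$. We center the test function, as is customary in the analysis of self-normalized importance sampling.

**Proposition 2.** *Let $\varphi$ be $L$-smooth and let $\|q-\pi\|_{TV}\le\varepsilon$. Then $|C-1|\le\varepsilon/\delta$, and for all $\mathbf x\in\mathbb R^d$ and $k\ge1$,*

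$$
\|\bar P^k(\mathbf x,\cdot)-\bar\pi\|_{TV}\le(1-C\delta)^k+\frac{\varepsilon}{\delta}. \tag{6}
$$

*Proof:* Applying (1) to $g=w$ gives $|C-1|\le\varepsilon/\delta$. Next, for a set $A$, take $g=w\cdot(\mathbf 1_A-\nu(A))$. Its values lie in $[-\nu(A)/\delta,\ (1-\nu(A))/\delta]$, an interval of length $1/\delta$, and

$$
\int g\,dq=0,\qquad \int g\,d\pi=\bar\pi(A)-\nu(A).
$$

By (1), $\|\nu-\bar\pi\|_{TV}\le\varepsilon/\delta$. Adding (3) proves (6). $\blacksquare$

Both propositions hold, with the same proofs, if $\delta$ is replaced by any other positive lower bound on $\pi/\bar\pi$.

In [1, Proposition 2], each call to **ALG** runs a kernel $P$ for $n$ steps from a fixed point $\mathbf t$, and $\|P^n(\mathbf t,\cdot)-\pi\|_{TV}\le V\rho^n$. It is also assumed there that $\pi\ll P(\mathbf t,\cdot)$ and $P(\mathbf t,\{\mathbf t\})>0$. The conclusions, with the same constant $C$ as ours, are $|C-1|\le2V\rho^n/\delta$ and

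$$
\|\bar P^k(\mathbf x,\cdot)-\bar\pi\|_{TV}\le(1-C\delta)^k+\Big(1+\frac1{C\delta}\Big)\frac{V\rho^n}{\delta}.
$$

Both follow from Proposition 2 with $q=P^n(\mathbf t,\cdot)$ and $\varepsilon=V\rho^n$. The two additional hypotheses are not needed, and the factor $1+1/(C\delta)$ is removed.

## IV. Discussion

The proofs above invoke no theorem about Markov chains. The table shows what takes the place of each step in [1] and in the results it cites.

| Purpose | Earlier argument | This paper |
|---|---|---|
| Bound on $w$ | Taylor estimate and AM-GM | The same estimate |
| Stationarity | Kernel with its rejection atom, then detailed balance | Read off from (4), via (5) |
| Convergence rate | Minorization, residual kernel, then coupling or iteration | Read off from (4), at $r\ge1/\delta$ |
| Inexact proposals | Absolute continuity, then two Radon-Nikodym estimates | Inequality (1), applied twice |

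The saving is thus in the Markov chain argument, where a single joint law supplies both stationarity and the rate, and in the treatment of inexact proposals.

The rate in Proposition 1 is that of [1]. An error term of order $\varepsilon/\delta$ can also be obtained from the perturbation theory of uniformly ergodic chains [15], [16]. Our contribution is the direct proof. Appendix B shows that neither the ideal rate nor the coefficient of $\varepsilon$ can be improved in general.

## Appendix A: The exact transition law

The same conditioning determines the law of $\mathbf X_k$. Fix $R_1,\dots,R_k$ and let $M$ be their maximum. If $M<w(\mathbf x)$, the chain never moves. Otherwise the initial state and all proposals lie in $S_M$, so the iteration attaining $M$ accepts and produces the law $\nu(\cdot\mid S_M)$. Later iterations resample inside subsets of $S_M$, so they preserve this law, by (5) with $\nu(\cdot\mid S_M)$ in place of $\nu$.

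Let $\lambda(r)=\mathbb P(R_1\le r)$. By (4), $M$ has density $k\lambda(r)^{k-1}C\nu(S_r)/r^2$. Averaging over $M$ gives

$$
\bar P^k(\mathbf x,A)=\lambda(w(\mathbf x))^k\,\mathbf 1_A(\mathbf x)
+C\int_A\int_{\max\{w(\mathbf x),w(\mathbf y)\}}^{\infty}\frac{k\lambda(r)^{k-1}}{r^2}\,dr\,\nu(d\mathbf y).
$$

For $q=\pi$, this is the formula of Smith and Tierney [14], as stated in [6, Theorem 4].

## Appendix B: Sharpness for the Gaussian density

Let $\varphi(\mathbf x)=L\|\mathbf x\|^2/2$ with $L>0$. In the open unit cube centered at the origin, $s=0$ and $w(\mathbf x)=(K/Z)e^{L\|\mathbf x\|^2/2}$. Thus $w(\mathbf x)\to1/\delta$ as $\mathbf x$ approaches a corner of this cube from inside.

First take $q=\pi$. The chain stays at $\mathbf x$ for $k$ steps with probability $\lambda(w(\mathbf x))^k$, which tends to $(1-\delta)^k$ as $\mathbf x$ approaches the corner. Since $\bar\pi$ has no atoms, this and Proposition 1 give

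$$
\sup_{\mathbf x}\|\bar P^k(\mathbf x,\cdot)-\bar\pi\|_{TV}=(1-\delta)^k .
$$

This is the holding-probability argument of [6, Theorem 2].

Next let $q$ put mass $\varepsilon$ at $\mathbf x$ and distribute the remaining mass according to $\pi$. Then $\|q-\pi\|_{TV}=\varepsilon$, and

$$
\|\nu-\bar\pi\|_{TV}\ge\nu(\{\mathbf x\})=\frac{\varepsilon\,w(\mathbf x)}{1-\varepsilon+\varepsilon\,w(\mathbf x)} .
$$

Let $k\to\infty$ in (6), then let $\varepsilon\to0$, and finally let $\mathbf x$ approach a corner. This shows that the coefficient $1/\delta$ in (6) cannot be reduced.
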